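# Deadline-Aware WiFi 6 Scheduling with Few RU Configurations: A Ratio below 2 in Quasi-Polynomial Time and an Approximation Scheme for Bounded TXOP

Claude

*Autonomous unpublished manuscript*

## Abstract

A WiFi 6 access point serves packets in synchronized batches of length at most $\delta$, using one configuration of resource units (RUs) per batch. Jain et al. formalized the task of maximizing the profit of packets delivered on time. They obtained ratio $12$ for a fixed configuration and $12+\varepsilon$ in general.

We give two randomized algorithms for instances whose $\mu$ configurations are listed explicitly; a fixed configuration is the case $\mu=1$. Both allow arbitrary profits and any number of unrelated RUs. For constant $\mu$, the first has ratio $4e/(4e-5)+\varepsilon$, where $4e/(4e-5)<1.852$, for every $\delta$. Its running time is quasi-polynomial in $\delta$ times a polynomial in the input size and the time horizon. The second has ratio $1+\varepsilon$ and takes polynomial time when $\delta$ and $\mu$ are constant. Both round a linear program over a tree of partial schedules.

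## 1 Introduction

Wireless control of a factory requires packets of differing importance to reach an access point before their deadlines. Jain et al. [1] model this task for WiFi 6 as *Deadline-aware Parallel Machines Scheduling with Synchronized start* (DPMSS).

**Background.** Packets are jobs and RUs are machines. All jobs of a batch start together, and batches may not overlap. The variant DPMSSF uses the same RU configuration throughout. The local search of [1] has ratio $12$ for DPMSSF and $12+\varepsilon$ for DPMSS, in time polynomial in the input size and the horizon $T$. In the intended application, both the batch length bound $\delta$ (the TXOP) and the number of configurations are small constants [1].

**Challenges.** DPMSSF contains weighted throughput maximization on one machine, for which the best published ratio we know is $2$. Batching adds a difficulty. One batch can hold jobs whose windows have very different lengths, so it can be neither moved nor split cheaply.

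**Our Approach.** We reveal batches from long to short along a tree of nested time blocks. Reserved space absorbs the sampling error in the interior of a job's window. What remains is randomness along the two branches that lead to the job's release time and deadline, and we bound its effect by two exponential random variables.

Let $N$ be $T$ plus the input length. A randomized $\rho$-approximation always returns a feasible schedule and has expected profit at least $\mathrm{OPT}/\rho$. Our contributions are as follows.

1. With $\mu$ listed configurations, we obtain ratio $\frac{4e}{4e-5}+\varepsilon$ in time $2^{(\mu\log(2\delta)/\varepsilon)^{O(1/\varepsilon)}}N^{O(1)}$ (Theorem 4). For fixed $\mu$ and $\varepsilon$, this is quasi-polynomial for every $\delta$. It is polynomial for $\delta\le 2^{(\log N)^c}$, where $c>0$ depends on $\varepsilon$.
2. With $\mu$ listed configurations, we obtain ratio $1+\varepsilon$ in time $2^{(\mu\delta/\varepsilon)^{O(1/\varepsilon)}}N^{O(1)}$ (Theorem 9). This is a polynomial-time approximation scheme in the regime that motivates [1]. The problem is strongly NP-hard in that regime.
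3. For constant $\delta$ and arbitrary bandwidths, with no list, known results combine to give ratio $\frac e{e-1}+\varepsilon$ in polynomial time (Proposition 10).

Items 1 and 2 cover DPMSSF with any number of machines and DPMSS with a constant number of machines. We do not obtain a ratio below $2$ in polynomial time for unrestricted $\delta$.

## 2 Related Work & Motivation

### 2.1 Related Work

**Scheduling in Batches.** The value of a best assignment of jobs is a monotone submodular function of the chosen batch intervals. The $4$-approximations of Feldman [2] and of Chekuri and Quanrud [3] for interval graphs therefore apply to DPMSSF. This is the best published guarantee we know for it. Bar-Noy et al. [4] give constant ratios for a related model in which jobs are batched by family.

**Scheduling with Deadlines.** For weighted jobs on one machine, ratio $2$ in pseudo-polynomial time is due to Bar-Noy et al. [5] and to Berman and DasGupta [6]. For *unit* profits, Chuzhoy et al. [7] obtained $\frac e{e-1}+\varepsilon$. Recent work reaches $4/3+\varepsilon$ [8], $17/13+\varepsilon$ [9] and $12/11+\varepsilon$ [10] in polynomial time. Hyatt-Denesik et al. [11] give an approximation scheme for unit profits with constantly many identical machines and processing times. Im et al. [12] give a quasi-polynomial scheme for weighted jobs with extra speed. The results in this paragraph do not cover synchronized batches.

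**Techniques.** The closest work is that of Armbruster et al. [8], which builds on [7]. From it we take blocks and larger groups chosen by shifting, independent sampling of blocks, and the use of concentration to rematch jobs inside groups that their windows span. Top-down rounding on a tree goes back to Garg et al. [13]. Lemma 7 adapts the classical fact that the cumulative hazard at a continuous random time is exponentially distributed.

### 2.2 Requirement of a New Decomposition

The decompositions in [7, 8] discard a small *number* of jobs, and these jobs may carry almost all the profit. A plain geometric hierarchy is also insufficient. Long batches may fill nearly all of a window, leaving no free time to reserve. We therefore measure time so that an already revealed long batch counts as one unit, and we allow such a batch to be evicted.

## 3 Problem Definition

### 3.1 Problem Model

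Job $j\in J$ has a profit $w_j\ge0$ and a window $W_j=[r_j,d_j)$, with integers $0\le r_j<d_j\le T$. It has an integer processing time $p_{ij}\ge1$ on machine $i\in M$. We are also given an integer $\delta\le T$ and a list $\mathcal C$ of $\mu$ subsets of $M$, called *configurations*.

In DPMSSF, $\mathcal C=\{M\}$. In DPMSS, machine $i$ has bandwidth $b_i$, and $\mathcal C$ consists of the maximal sets of total bandwidth at most $B$. Thus $\mu\le2^{|M|}$.

### 3.2 A Frame and Slot Viewpoint

**Definition 1.** A *frame* $f$ is an interval $[s,s+\ell)$ with integer endpoints and length $|f|=\ell\in[1,\delta]$, together with a configuration $C$. Its *slots* are the pairs $(f,i)$ with $i\in C$. Job $j$ is *admissible* to $(f,i)$ if $r_j\le s$ and $s+p_{ij}\le\min\{s+\ell,d_j\}$.

A schedule consists of disjoint frames and a matching of jobs to admissible slots. Its profit is that of the matched jobs. Frames extending outside $[0,T]$ are harmless, since they can be shortened or dropped. If touching batches are to count as conflicting, as in [1], add $1$ to all $p_{ij}$ and $d_j$, and to $\delta$ and $T$.

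**Observation 2.** Fix disjoint frames. Suppose jobs are assigned fractionally to admissible slots, each slot carries at most $1$, and job $j$ receives $A_j$ in total. Then a maximum-weight matching has profit at least $\sum_jw_j\min\{1,A_j\}$.

Indeed, scale each job's total down to at most $1$ and use the integrality of the bipartite matching polytope.

**Theorem 3.** DPMSSF is strongly NP-hard even for one machine, unit profits and $\delta=3$.

*Proof.* Elffers and de Weerdt [14] show that deciding whether all jobs can meet their windows on one machine is strongly NP-complete for processing times in $\{2,3\}$. This is a special case. ∎

## 4 Algorithm for DPMSS

### 4.1 Algorithm for Listed Configurations

Assume that $1/\varepsilon\ge10$ is an integer, and set
$$\lambda=1+\lfloor\log_2\delta\rfloor,\quad \nu=\mu\lambda,\quad H=\lambda/\varepsilon,\quad K=8H\lambda/\varepsilon,\quad Q=240\,\nu^2KH^2 .$$
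For a configuration $C$ and a power of two $a\le\delta$, the *class* $(C,a)$ contains the frames with configuration $C$ and length in $[a,2a)$. There are $\nu$ classes.

**Grids.** A *grid* consists of a depth $D\le\lambda$, scales $g_1>\dots>g_{D+1}$, and a shift $\theta\in\{0,\dots,Kg_1-1\}$. We require that $g_1,\dots,g_D$ are integers, $g_1>\delta$, and $g_{D+1}\le1$. A frame has *level* $h$ if $g_{h+1}\le|f|<g_h$.

Until §4.3, we use the grids with
$$D=\lambda,\qquad g_D=Q^q\ \ (q\in\{1,\dots,1/\varepsilon\}),\qquad g_h=\Lambda g_{h+1},\quad\text{where }\Lambda=Q^{1/\varepsilon}.$$

**The tree.** Each grid defines a tree of depth $D$. A node of level $h$ has an interval $U$, its *block*, and a *state*. The state lists:

- disjoint level-$h$ frames inside $U$, which are also disjoint from all frames listed by ancestors;
- if $h<D$, a partition of $U$ into *sub-blocks*, a second partition of $U$ into *groups*, and $H$ disjoint *sites* of length $Qg_{h+1}$ in each group.

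Sub-blocks, groups and sites are intervals with integer endpoints, and we give them level $h+1$. A frame is *known* at a node if the node or an ancestor lists it. The *free length* of a subinterval of $U$ is the length not covered by known frames. A state is valid if:

- **(C1)** every known frame in $U$ lies in one sub-block and meets at most one site;
- **(C2)** every sub-block has free length at most $3Kg_{h+1}$, and every group has free length at most $5HQg_{h+1}$;
- **(C3)** if $h\ge1$, the numbers of listed frames, of sub-blocks and of sites are each at most $3Kg_h/g_{h+1}$.

At level $D$, only the bound on the number of frames applies. A node has one child for each of its sub-blocks and each valid state on that sub-block.

The root has level $0$ and lists no frames. Its sub-blocks have length $Kg_1$ and endpoints in $\theta+Kg_1\mathbb Z$. Each of its groups consists of $2HQ/K$ consecutive sub-blocks, and the sites of a group fill its first half. The root's block is a minimal union of groups containing $[-1,T+1]$.

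**Options.** Consider $o=(\beta,f,i,j)$, where node $\beta$ lists $f$ and job $j$ is admissible to $(f,i)$.

- If the block of $\beta$ is not contained in $W_j$, then $o$ is a *direct option*, and its *owner* is $\beta$.
- Otherwise, let $\alpha$ be the deepest ancestor of $\beta$ whose block is not contained in $W_j$. If $f$ lies in a group $G$ of $\alpha$ with $G\subseteq W_j$, then $o$ is an option *pooled in $G$*, and its owner is $\alpha$. If there is no such group, $o$ is discarded.

The block of an owner meets $W_j$ without being contained in it. It therefore has $r_j$ or $d_j$ in its interior.

**The linear program.** Let $O(j,\alpha)$ be the set of options of $j$ owned by $\alpha$ or a descendant of $\alpha$. We maximize $\sum_ow_{j(o)}y_o$ over $x,y\ge0$, subject to $x_{\rm root}=1$ and
$$\sum_{\beta\text{ child of }\alpha\text{ with block }U'}x_\beta=x_\alpha\qquad\text{for each node $\alpha$ and sub-block $U'$ of }\alpha,\tag{1}$$
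$$\sum_{o=(\beta,f,i,\cdot)}y_o\le x_\beta\qquad\text{for each node $\beta$ and slot $(f,i)$ of a frame it lists},\tag{2}$$
$$\sum_{o\in O(j,\alpha)}y_o\le x_\alpha\qquad\text{for each node $\alpha$ and job }j.\tag{3}$$
Nodes with $x_\alpha=0$ are ignored below.

**Algorithm 1.**

1. Solve the program for every grid, and keep a solution of largest value.
2. Select the root. For each selected node $\alpha$ and each of its sub-blocks, independently select one child $\beta$ on that sub-block, with probability $x_\beta/x_\alpha$. From now on, "listed" means listed by a selected node.
3. In each group of each selected node, independently choose a uniformly random site. Fill a chosen level-$t$ site with disjoint *spare* frames: for every class $(C,a)$ with $a<g_t$, use $\lfloor Qg_t/(2\nu a)\rfloor$ frames of the greatest length in that class.
4. Delete every listed frame that meets a chosen site. Delete the spare frames of every chosen site that meets a chosen site of smaller level.
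5. Return a maximum-weight matching of jobs to the remaining slots.

The spare frames fit, because each class takes up at most a $1/\nu$ fraction of the site.

### 4.2 Analysis

**Runtime.** There are at most $K\Lambda^D/\varepsilon$ grids, and the root has $O(T+HQ)$ sub-blocks. By (C3), a node below a given level-1 block is described by $O(DK\Lambda)$ integers of $O(\log(\mu K\Lambda^D))$ bits each. All programs can therefore be built and solved in time $2^{(\mu\lambda/\varepsilon)^{O(1/\varepsilon)}}N^{O(1)}$.

**Approximation Ratio.** The rest of this subsection proves the following.

**Theorem 4.** For every $\varepsilon\in(0,1/10]$, the problem with $\mu$ listed configurations has a randomized $\left(\frac{4e}{4e-5}+\varepsilon\right)$-approximation running in time $2^{(\mu\log(2\delta)/\varepsilon)^{O(1/\varepsilon)}}N^{O(1)}$.

Lemmas 5–7 analyze the rounding and hold for any grid. Lemma 8 compares the program with the optimum.

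**Lemma 5.** Algorithm 1 returns a feasible schedule. Conditioned on Step 2, each listed frame is deleted with probability at most $2\varepsilon$. The same bound holds for the spare frames of each group.

*Proof.* Listed frames on one branch are disjoint by definition, and those on diverging branches lie in disjoint blocks. Sites of the same level are disjoint. Step 4 removes every other overlap.

Fix a level $t$. Each level-$t$ site is chosen with probability $1/H$. A listed frame of level at least $t$ is shorter than these sites, so it meets at most two of them. A listed frame of smaller level lies in a single selected block of level $t-1$, by repeated use of (C1). It is known there, so it meets at most one level-$t$ site. Finally, a site of level greater than $t$ meets at most two level-$t$ sites, and their choices are independent of its own. Summing over $t$ gives $2D/H\le2\varepsilon$ in each case. ∎

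Define the *credit* of job $j$ by
$$Z_j=\sum_{\alpha\text{ selected}}\ \ \sum_{o\text{ of }j\text{ owned by }\alpha}\frac{y_o}{x_\alpha}.$$
Node $\alpha$ is selected with probability $x_\alpha$, so $\mathbb EZ_j=\sum_{o\text{ of }j}y_o$. The value of the program is thus $\sum_jw_j\mathbb EZ_j$.

**Lemma 6.** The expected profit is at least $\sum_jw_j\big(\mathbb E\min\{1,Z_j\}-3\varepsilon\,\mathbb EZ_j\big)$.

*Proof.* After Step 2, we construct a fractional assignment that delivers almost all the credit. A direct option $o=(\beta,f,i,j)$ with $\beta$ selected places $y_o/x_\beta$ of job $j$ in $(f,i)$.

For pooled options, condition on the selection of a node $\alpha$ of level $t-1$. Fix a group $G$ of $\alpha$, a class $(C,a)$ and a machine $i$. The *pool* $P$ consists of the options owned by $\alpha$ and pooled in $G$ that use this class and this machine. Suppose $P\neq\emptyset$. Then $a<g_t$, and the number of spare frames of this class in $G$ is
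$$\kappa=\left\lfloor\frac{Qg_t}{2\nu a}\right\rfloor\ge\frac{Qg_t}{4\nu a}.$$
For each length $\ell$ in the class, define the demand and the supply
$$\mathrm{dem}(\ell)=\sum_{o\in P:\ |f(o)|\ge\ell}\frac{y_o}{x_\alpha},\qquad
\mathrm{sup}(\ell)=\sum_{\substack{o\in P:\ |f(o)|\ge\ell\\ \beta(o)\text{ selected}}}\frac{y_o}{x_{\beta(o)}}.$$
The demand is deterministic, and it equals the conditional expectation of the supply.

The supply is a sum of independent contributions, one from each sub-block $U'$ of $\alpha$. Let $\phi(U')$ be the free length of $U'\cap G$ at $\alpha$. The frames contributing through $U'$ are disjoint and lie in this free time. Each has length at least $a$ and contributes at most $1$ by (2). The contribution of $U'$ therefore lies in $[0,\phi(U')/a]$. By (C2),
$$\sum_{U'}\phi(U')^2\le3Kg_t\cdot5HQg_t.$$
Hoeffding's inequality gives
$$\Pr[\mathrm{sup}(\ell)<\mathrm{dem}(\ell)-\kappa]\le\exp\left(-\frac{2\kappa^2a^2}{15KHQg_t^2}\right)\le\exp\left(-\frac{Q}{120\nu^2KH}\right)=e^{-2H}.$$
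Call $P$ *good* if $\mathrm{dem}(\ell)\le\mathrm{sup}(\ell)+\kappa$ for all $\ell$. It fails to be good with probability at most $\delta e^{-2H}\le\varepsilon$, since $\delta\le e^H$ and $H\ge1/\varepsilon$.

Give a good pool the following capacity:

- $y_o/x_{\beta(o)}$ in slot $(f(o),i)$, for each $o\in P$ with $\beta(o)$ selected;
- $1$ in slot $i$ of each of the $\kappa$ spare frames.

Process the options of $P$ in order of decreasing frame length. By goodness, we can place the amount $y_o/x_\alpha$ of job $j(o)$ in frames of length at least $|f(o)|$. These placements are admissible, because $G\subseteq W_{j(o)}$ and $p_{i,j(o)}\le|f(o)|$. They do not depend on the position of the spare frames within $G$, so we fix them before Step 3.

By (2), each listed slot carries at most $1$ over all pools and direct options. Each spare slot serves a single pool, so it also carries at most $1$.

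Job $j$ receives its credit $Z_j$, less the amounts in bad pools and in deleted frames. These have expectation at most $\varepsilon\mathbb EZ_j$ and, by Lemma 5, $2\varepsilon\mathbb EZ_j$. Since $\min\{1,Z-Z'\}\ge\min\{1,Z\}-Z'$ for $Z'\ge0$, Observation 2 finishes the proof. ∎

Credit above $1$ is wasted. The next lemma bounds this waste independently of the depth of the tree.

**Lemma 7.** For every job $j$, $\ \mathbb E\min\{1,Z_j\}\ge\left(1-\frac5{4e}\right)\mathbb EZ_j$.

*Proof.* Condition on the selection of a node $\alpha$. Let $Z$ be the credit of $j$ from options owned by $\alpha$ or its descendants. By (3), $b:=\mathbb EZ\le1$.

Put $\psi_\alpha(u)=1+u/4$ if the block of $\alpha$ has both $r_j$ and $d_j$ in its interior, and $\psi_\alpha(u)=1$ otherwise. We show by induction from level $D$ upward that
$$\mathbb E(Z-u)^+\le b\,\psi_\alpha(u)e^{-u}\qquad\text{for all }u\ge0.\tag{4}$$

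Write $Z=z+Y$, where $z$ is the deterministic credit from options owned by $\alpha$. We first claim that
$$\mathbb E(Y-u)^+\le(b-z)\,\psi_\alpha(u)e^{-u}\qquad\text{for all }u\ge0.\tag{5}$$
Only sub-blocks with $r_j$ or $d_j$ in their interior contribute to $Y$. If there is none, then $Y=0$. If there is one, (5) follows by averaging (4) over the selected child $\beta$, because $\psi_\beta\le\psi_\alpha$.

If there are two, then each has exactly one of the two points in its interior, and $\psi_\alpha(u)=1+u/4$. Their contributions $Y_1,Y_2$ are independent. With $c_k=\mathbb EY_k$, induction gives $\mathbb E(Y_k-u)^+\le c_ke^{-u}$ for $u\ge0$.

Let $Y'_k$ be exponential with mean $1$ with probability $c_k$, and zero otherwise, independently of everything else. Then $\mathbb E(Y_k-v)^+\le\mathbb E(Y_k'-v)^+$ for every real $v$; for $v\le0$, both sides equal $c_k-v$. Replacing $Y_1$ and then $Y_2$ yields
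$$\mathbb E(Y-u)^+\le(c_1+c_2-2c_1c_2)e^{-u}+c_1c_2(2+u)e^{-u}=(c_1+c_2+c_1c_2u)e^{-u}.$$
Since $c_1+c_2=b-z\le1$, we have $c_1c_2\le(b-z)/4$. This proves (5).

We now derive (4). If $u\ge z$, apply (5) at $u-z$, and use the monotonicity of $\psi_\alpha$ together with
$$(b-z)e^z\le b(1-z)e^z\le b.$$
If $u<z$, then $\mathbb E(Z-u)^+=b-u\le b(1-u)\le be^{-u}$.

The lemma follows from (4) at the root with $u=1$, because $\min\{1,Z\}=Z-(Z-1)^+$. ∎

**Lemma 8.** For some grid, the program has value at least $(1-5\varepsilon)\mathrm{OPT}$.

*Proof.* Fix an optimal schedule. Partition the time axis into *pieces*: the frames of this schedule, and unit intervals everywhere else. For a set $X$ of pieces and $g>0$, let
$$\sigma_g(X)=\sum_{I\in X}\min\{1,|I|/g\}.$$
As $g$ grows, $\sigma_g(X)$ is nonincreasing and $g\sigma_g(X)$ is nondecreasing.

Choose $q$ and $\theta$ uniformly at random. Call a boundary between level-$h$ blocks a *level-$h$ cut*. Remove every frame with a level-1 cut in its interior, and replace it by unit pieces.

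*Constructing the nodes.* We maintain the invariant that each block $U$ of level $h\ge1$ is a union of pieces with
$$K/4\le\sigma_{g_h}(U)\le3K.$$
At level $1$ this value is exactly $K$, since $g_1>\delta$. The state on $U$ lists the remaining optimal frames of level $h$ in $U$.

If $h<D$, put $g=g_{h+1}$. Note that $\sigma_g(U)\ge\sigma_{Qg}(U)\ge\sigma_{g_h}(U)\ge K/4\ge2H$. Complete the state as follows.

- *Sub-blocks.* Lay out the pieces of $U$ in order on $[0,\sigma_g(U))$, each as a half-open segment whose length is its $\sigma_g$-value. Draw $\tau$ uniformly from $[0,K)$. Mark the points of $\tau+K\mathbb Z$ in $[K/2,\sigma_g(U)-K/2]$, and cut at the left end of each marked piece. If there is no mark, then $\sigma_g(U)<2K$. Otherwise every part has $\sigma_g$-value between $K/2-1$ and $3K/2+1$. In both cases the invariant is preserved. Each piece is marked with probability at most $1/K$ times its $\sigma_g$-value.
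- *Groups.* Greedily split $U$ into runs of pieces with $\sigma_{Qg}$-value in $[2H,2H+1)$, and merge the remainder into the last run. Every group has $\sigma_{Qg}$-value in $[2H,5H]$.
- *Sites.* Greedily split each group into $H$ runs of pieces, each of $\sigma_{Qg}$-value at least $1$. Each run has length at least $Qg$. Its first $Qg$ time units form a site.

Condition (C1) holds because no piece is split between sub-blocks or between runs. The free time in $U$ consists of the pieces shorter than $g$. Hence a run $X$ has free length at most $g\sigma_g(X)\le Qg\,\sigma_{Qg}(X)$, which gives (C2).

For (C3), including at level $D$, we have $\sigma_{g_{h+1}}(U)\le3K\Lambda$. Each listed frame, each sub-block and each run containing a site has $\sigma_{g_{h+1}}$-value at least $1$.

Set $x=1$ on the constructed nodes. Set $y=1$ on every remaining assignment of the optimal schedule that is an option, and set all other variables to zero. This solution is feasible. It suffices to show that each job is lost with probability at most $5\varepsilon$.

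*Bounding the loss.* Let job $j$ use the frame $I=[s,s')$. This frame is removed with probability at most $\delta/(Kg_1)\le\varepsilon$. If it remains, let $U_t$ and $G_t$ be the level-$t$ block and group containing it. The job is then lost only if $U_t\subseteq W_j$ and $G_t\not\subseteq W_j$ for some $t\ge1$.

Consider first the event that, for some $t$, the block $U_t$ starts in $[r_j,s]$ while $G_t$ starts before $r_j$. Let $X$ be the set of *original* pieces contained in $[r_j,s)$. This set does not depend on any random choice.

Since $G_t\subseteq U_{t-1}$, no cut of level below $t$ lies in $[r_j,s]$. If $t\ge2$, the pieces of $X$ are therefore intact and lie in $G_t$, so $\sigma_{Qg_t}(X)\le5H$. For $t=1$, the same bound follows from $|G_1|=2HQg_1$. There are two cases.

*Case 1: $\sigma_{g_t}(X)>5H$.* By monotonicity, at most one power $g$ of $Q$ satisfies $\sigma_{Qg}(X)\le5H<\sigma_g(X)$. The exponents of $g_1,\dots,g_D$ are all congruent to $q$ modulo $1/\varepsilon$. This power is therefore one of the scales with probability at most $\varepsilon$.

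*Case 2: $\sigma_{g_t}(X)\le5H$.* Condition on $q$. This case requires $\sigma_{g_1}(X)\le5H$, and hence $s-r_j\le5Hg_1+\delta$. The interval $(r_j-\delta,s')$ then has length at most $8Hg_1$. It contains a level-1 cut with probability at most $8H/K$, which accounts for $t=1$.

Suppose it contains no level-1 cut. Then all original pieces meeting $[r_j,s')$ are intact, so a new cut in $[r_j,s]$ requires a marked piece in $X\cup\{I\}$. For each $t\ge2$ with $\sigma_{g_t}(X)\le5H$, this has probability at most $(5H+1)/K$, conditioned on the earlier levels. Altogether, Case 2 has probability at most $8HD/K\le\varepsilon$.

The other possibility is that $U_t$ ends in $[s',d_j]$ while $G_t$ ends after $d_j$. The same argument applies with three replacements: $X$ is the set of original pieces in $[s',d_j)$, the interval $(s,d_j+\delta)$ replaces $(r_j-\delta,s')$, and the piece following $X$ replaces $I$ in $X\cup\{I\}$. This contributes another $2\varepsilon$, for a total of $5\varepsilon$. ∎

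*Proof of Theorem 4.* By Lemmas 5–8, the output is feasible and has expected profit at least
$$\left(1-\frac5{4e}-3\varepsilon\right)(1-5\varepsilon)\,\mathrm{OPT}.$$
Rescaling $\varepsilon$ by a constant gives the theorem. ∎

### 4.3 Extension to an Approximation Scheme for Bounded TXOP

When $\delta$ is small, we can remove the loss in Lemma 7 by moving jobs away from the ends of their windows.

**Theorem 9.** For every $\varepsilon\in(0,1/10]$, the problem with $\mu$ listed configurations has a randomized $(1+\varepsilon)$-approximation running in time $2^{(\mu\delta/\varepsilon)^{O(1/\varepsilon)}}N^{O(1)}$.

*Proof.* Put $R=2HQ/K$, $F=4\mu\delta R$ and $\Delta=(F+2)R/\varepsilon$. Run Algorithm 1 on the grids with
$$D=1,\qquad g_2=1,\qquad g_1=2\mu\delta^2\Delta^q\quad(q\in\{0,\dots,1/\varepsilon-1\})$$
and all shifts. Keep a direct option of $j$ only if $W_j$ lies inside the block of its owner.

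Level-1 blocks have length $L=Kg_1=(\mu\delta/\varepsilon)^{O(1/\varepsilon)}$, and groups have length $RL$. A block has at most $(\mu\delta+1)^L$ states, which gives the running time.

*Rounding.* If $W_j$ lies inside a level-1 block, it contains no group. All credit of $j$ then comes from the one selected node on that block. Otherwise, all credit of $j$ comes from the root. In both cases, (3) implies that $Z_j\le1$ always. By Lemma 6, the expected profit is at least $1-3\varepsilon$ times the value of the program.

*Value of the program.* Choose $q$ and $\theta$ uniformly at random. Call $j$ *short* if $|W_j|\le\varepsilon L$, and *long* if $|W_j|\ge(F+2)RL=\Delta\varepsilon L$. From an optimal schedule, remove:

- the jobs that are neither short nor long, which happens for at most one $q$ per job;
- the short jobs with a cut in $[r_j,d_j]$, which has probability at most $2\varepsilon$ per job;
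- the frames with a cut in their interior, which has probability at most $\varepsilon$ per frame.

The expected loss is at most $4\varepsilon\,\mathrm{OPT}$. Every remaining short job uses a direct option that we kept.

We now reassign the long jobs. For each length $\ell\le\delta$ and each configuration $C$, give every group $\lceil2RL/(\ell F)\rceil$ new frames of type $(\ell,C)$, without yet fixing their positions. Their total length per group is at most
$$\mu\delta\left(\frac{2RL}F+\delta\right)=\frac L2+\mu\delta^2\le L.$$

Fix a type $(\ell,C)$ and a machine $i\in C$, and consider the long jobs that use this type and machine. Make available their current slots and slot $i$ of every new frame of this type.

The groups contained in such a job's window form a run of at least $F$ consecutive groups. The job is admissible to every available slot in this run. Its current slot lies in the run or in an adjacent group.

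Take any run $\mathcal R$ of at least $F$ groups. A group holds at most $RL/\ell$ old frames of length $\ell$. Hence the number of jobs whose runs lie in $\mathcal R$ is at most the number of available old slots in $\mathcal R$ plus $2RL/\ell$. The new slots in $\mathcal R$ number at least $2RL/\ell$.

The union of the runs of any set of jobs splits into maximal runs, each of at least $F$ groups. So Hall's condition holds, and all these jobs can be matched to available slots in groups inside their windows. Do this for every type and machine.

Finally, place the new frames of each group in one of its $R$ blocks, chosen uniformly, and remove the old frames in that block. Each job is lost with probability at most $1/R\le\varepsilon$. Every frame now lies in one block, and every remaining long job uses a pooled option.

Some grid therefore has a feasible integral solution of value at least $(1-5\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

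By Theorem 3, the running time cannot be made polynomial in $1/\varepsilon$ as well, even for $\mu=1$ and $\delta=3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.4 Extension to Arbitrary Bandwidths

With many machines, the list of configurations can be exponentially long. For constant $\delta$, two known results give a guarantee that needs no list.

- A *separable assignment problem* asks for a most valuable packing of items into bins, where the feasible sets of each bin are closed under taking subsets. Suppose that, for arbitrary item values, a $\gamma$ fraction of the best value for one bin can be found in polynomial time. Then a $(1-1/e)\gamma-\varepsilon$ fraction of the optimum can be obtained in expectation in polynomial time [15].
- Maximum-weight matching with any fixed number of linear budget constraints has a polynomial-time approximation scheme [16].

**Proposition 10.** For fixed $\delta$ and $\varepsilon$, DPMSS with arbitrary machines and bandwidths has a randomized $\left(\frac e{e-1}+\varepsilon\right)$-approximation running in time $N^{O_{\delta,\varepsilon}(1)}$.

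*Proof.* Cut time into blocks of length $\delta/\varepsilon$, trying all shifts. For some shift, the optimal batches that cross a boundary carry at most $\varepsilon\,\mathrm{OPT}$. Treat each block as a bin.

To solve one bin, enumerate the constantly many sets of disjoint batch intervals in it. For each set, what remains is a matching of jobs to interval–machine pairs, with one bandwidth budget per interval. There are at most $\delta/\varepsilon$ budgets, so [16] gives $\gamma=1-\varepsilon$. Apply [15] and rescale $\varepsilon$. ∎

## 5 Conclusion

For a constant number of RU configurations, the ratio $12$ of [1] can be lowered to $1.852$ in quasi-polynomial time. If the TXOP is also constant, it can be lowered to $1+\varepsilon$ in polynomial time. The dependence on the parameters is large, and we report no experiments, so these algorithms are not proposed as real-time schedulers. Two questions are left open here: whether a ratio below $2$ is possible in polynomial time for unrestricted $\delta$, and whether Theorem 4 extends to arbitrary bandwidths without a list.
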